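# PERFECT SIMULATION OF NONLINEAR HAWKES PROCESSES

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear Hawkes process with a Lipschitz rate function, satisfying the Brémaud–Massoulié stability condition, is shown to be a generation-by-generation thinning of a Poisson cluster process, even if its kernel changes sign. This yields a perfect simulation algorithm that needs neither a bounded intensity nor a tail condition on the kernel. The algorithm terminates almost surely if the logarithm of the rate function is also Lipschitz and the clusters have finite mean size. Suppose further that the kernel and the mean cluster sizes are bounded, and that the rate function and its logarithm have Hölder smoothness $s>2$. Then the expected number of simulated events grows at most linearly with the window, with a constant that does not depend on how slowly the kernel decays. The exponent 2 is sharp for algorithms that access the mark distribution by sampling. A second algorithm, for which no cost bound is given, treats Lipschitz rate functions that may vanish. It requires the same boundedness, a finite mark measure, and a monotone integrable majorant of the kernel.

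*Keywords:* Bernoulli factory; edge effect; heavy tail; inhibition; nonlinear Hawkes process; perfect simulation; Poisson cluster process; thinning

2020 Mathematics Subject Classification: Primary 60G55; Secondary 65C05, 68U20

## 1. Introduction

Nonlinear Hawkes processes [4], [20] allow an event to inhibit as well as excite later events, which makes them a standard model for neuronal activity. We consider events $x=(t,z)$ with time $t=t(x)\in\mathbb R$ and mark $z=z(x)$ in a standard Borel space $M$ carrying a $\sigma$-finite measure $Q$. We write $dx=dt\,Q(dz)$, and $|W|$ for the measure of $W\subseteq\mathbb R\times M$.

**Definition 1.** (*Nonlinear Hawkes process.*) Let the *rate function* $\phi:\mathbb R\to[0,\infty)$ be 1-Lipschitz, with $\phi(0)>0$. Let the *kernel* $\gamma(x,y)$ be real valued and measurable, and zero unless $t(y)<t(x)$. A point process $X$ on $\mathbb R\times M$ with distinct event times is a nonlinear Hawkes process if its conditional intensity with respect to $dx$ is
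$$\lambda(x)=\phi\Big(\sum_{y\in X}\gamma(x,y)\Big),\tag{1}$$
and $\sup_x\mathrm E\lambda(x)<\infty$.

Any other Lipschitz constant can be absorbed into $\gamma$. The problem is to simulate $X\cap W$ exactly, for a window $W$ with $|W|<\infty$, although (1) involves the whole infinite past.

Møller and Rasmussen [21], extending Brix and Kendall [5], solved this problem for linear processes under a tail-lightness condition. They left the nonlinear case open, pointing to the lack of a cluster structure. They also asked about heavy tails, predictable marks, and spatial processes.

For linear processes there are now algorithms based on exponential tilting [6], [7], and Petrillo [23, Supplement S6.1] handles heavy tails by growing each cluster from one of its points in the window. The nonlinear algorithms known to us [9], [11], [24] need a bounded intensity and a subcritical backward exploration of neighbourhoods. For unbounded intensities, [24] simulates from an empty past instead.

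Under the stability condition (A1) of Section 2.1, we prove the following. Conditions (A2), (B), and (S$_s$) are also stated there.

- $X$ is obtained by thinning a Poisson cluster process one generation at a time (Theorem 1).
- If $\log\phi$ is Lipschitz and the clusters have finite mean size (A2), then $X\cap W$ can be simulated perfectly (Theorem 2). Signed kernels, arbitrary tails, predictable marks, and spatial models are all allowed.
- If the boundedness condition (B) and the smoothness condition (S$_s$) hold with $s>2$, the expected number of simulated events is $O(1+|W|)$, uniformly over kernels. More generally, $s>2q$ gives the corresponding bound on the $q$th moment (Theorem 4).
- For $s<2q$ this uniform bound can fail for every algorithm that accesses $Q$ by sampling (Theorem 5).
- Any Lipschitz $\phi$, for example $(\mu+u)^+$, can be treated in almost surely finite time if (B) holds, $Q$ is finite, and $|\gamma|$ has a known monotone integrable majorant (Theorem 3).

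Our backward exploration need not be subcritical. It terminates because each event carries an integer *rank*, and the decision to retain an event uses only decisions about events of lower rank.

Section 2 gives assumptions and examples, and Section 3 proves the thinning representation. Section 4 shows how to make a retention decision without knowing its probability. The algorithms are in Section 5, their cost is studied in Section 6, and Section 7 lists what remains open.

## 2. Preliminaries and examples

### 2.1. Assumptions and notation

Fix $a>1$ and put $g=a|\gamma|$. Consider the branching process in which an event $y$ has a Poisson process of offspring with intensity $g(\cdot,y)$. Let $v(y)$ be its mean total size when started from $y$, so that $v(y)=1+\int v(x)g(x,y)\,dx$. Condition (A1) below is assumed throughout, and the others only where stated.

- **(A1)** There is a $\rho\in(0,1)$ with $\int g(x,y)\,dy\le\rho$ for all $x$.
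- **(A2)** $v(y)<\infty$ for almost all $y$.
- **(B)** There is a constant $B$ with $g\le B$ and $v\le B$.

Write $s\ge1$ as $s=k+\alpha$ with $k\in\mathbb N_0$ and $0<\alpha\le1$. A function on $\mathbb R$ is *$s$-smooth* if its derivatives of orders $1,\dots,k$ are bounded and its $k$th derivative is uniformly $\alpha$-Hölder. Thus 1-smooth means Lipschitz.

- **(S$_s$)** $\phi>0$, and both $\phi$ and $\log\phi$ are $s$-smooth.

The algorithms use exact real arithmetic and know the constants in these conditions. They may evaluate $\phi$ and $\gamma$, simulate a homogeneous Poisson process on a window, and simulate the offspring of an event. They may also draw from the subprobability density $g(x,\cdot)/\rho$, the draw being *empty* with the remaining probability.

For a set $C$ of events, $|C|$ is its cardinality, $g(x,C)=\sum_{y\in C}g(x,y)$, and similarly for other functions of $y$. The letter $c$ denotes constants that may change from line to line.

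### 2.2. Examples

**Example 1.** (*Unpredictable marks.*) Let $Q$ be a probability and $\gamma(x,y)=h(t(x)-t(y),z(y))$. Put $\nu(z)=\int_0^\infty|h(t,z)|\,dt$. Then (A1) holds for some $a>1$ exactly when $\int\nu\,dQ<1$, which is the stability condition of [4], [20]. Condition (A2) follows, since $v\le1+a\nu/(1-\rho)$. Condition (B) holds if $h$ and $\nu$ are bounded. In particular, it holds for every bounded unmarked kernel with $\int|h|<1$, however slowly it decays.

**Example 2.** (*Predictable marks and spatial processes.*) Let $Q$ be finite, and let $\gamma$ depend on both marks but be invariant under time shifts. Summing over generations gives $\int v\,dQ\le Q(M)/(1-\rho)$, so (A2) again follows from (A1). If instead $M=\mathbb R^d$ or $\mathbb Z^d$, with Lebesgue or counting measure, and $\gamma$ is invariant under all translations, then $v\le1/(1-\rho)$.

**Example 3.** (*Rate functions.*) The softplus function $\log(1+e^u)$ and the logistic function $1/(1+e^{-u})$ satisfy (S$_s$) for all $s$. Every $s$-smooth $\phi$ with $\inf\phi>0$ satisfies (S$_s$).

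### 2.3. The dominating process

Let $\mu_0>0$ and $\mu_1,\mu_2,\ldots\ge0$ have finite sum $\mu$, and put $m=\mu/(1-\rho)$. Immigrants of rank $n$ form a Poisson process with intensity $\mu_n$, independently for different $n$. Each immigrant starts a branching process as above, its *cluster*. The rank of an offspring is one more than that of its parent.

Let $Y$ be the union of the clusters. We call its points *candidates* and write $n(x)$ for the rank of $x\in Y$. The clusters form a Poisson process, whose intensity measure we denote by $\Lambda$. As in the linear theory [10], given the past of $Y$, immigrants of rank $n$ arrive at rate $\mu_n$ and offspring of $y$ arrive at rate $g(x,y)$.

The next construction is the backward tree of Kallenberg [14], used for simulation in [23]. A *proposal* $C_y$ at $y$ is generated as follows.

1. Choose $k\in\mathbb N_0$ with probability $(1-\rho)\rho^k$, and put $y_0=y$.
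2. For $i=1,\dots,k$, draw the parent $y_i$ of $y_{i-1}$ from $g(y_{i-1},\cdot)/\rho$. If a draw is empty, the proposal fails.
3. Make $y_k$ an immigrant, of rank $n$ with probability $\mu_n/\mu$. Attach an independent branching process to each of $y_0,\dots,y_k$.

Put $\zeta(x)=1+g(x,Y)$.

**Lemma 1.** *For measurable $f\ge0$,*
$$\int\sum_{y\in C}f(y,C)\,\Lambda(dC)=m\int\mathrm E[f(y,C_y);\ \text{no failure}]\,dy.\tag{2}$$
*Moreover, $\mathrm E\zeta(x)\le1+m\rho$, and almost surely $\zeta(x)<\infty$ for all $x\in Y$.*

*Under (B) there is a $\theta_0\in(0,1]$, depending only on $\rho$ and $B$, such that*
$$\sup_y\mathrm E\,e^{\theta_0N_y}\le c,\qquad\sup_x\mathrm E\,e^{\theta_0\zeta(x)/B}\le c.\tag{3}$$
*Here $N_y$ counts the points and empty draws in a proposal at $y$, and $c$ depends only on $\rho$, $B$, and $\mu$.*

*Proof.* Apply the Mecke formula [19, Chapter 4] along the ancestral line of $y$. A line $y_0,\dots,y_k$ ending at an immigrant of rank $n$ has weight $\mu_n\prod_ig(y_{i-1},y_i)$, and each of its points carries an independent branching process. This is (2).

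Hence $Y$ has mean density at most $m$, which bounds $\mathrm E\zeta(x)$. Since $\zeta$ is predictable, the mean number of candidates with $\zeta=\infty$ is $\mathrm E\int\mathbf 1(\zeta=\infty)(\mu+\zeta-1)\,dx=0$.

Assume (B) and let $\theta\le1/(4B^2)$. We claim that the size of the branching process started at $y$ has exponential moment of order $\theta$ at most $e^{2\theta v(y)}$. This follows by induction on the number of generations, because
$$\theta+\int(e^{2\theta v(x)}-1)g(x,y)\,dx\le\theta+2\theta(1+2\theta B)(v(y)-1)\le2\theta v(y).$$
Thus $\mathrm Ee^{\theta N_y}\le\sum_k(1-\rho)\rho^ke^{2\theta B(k+1)}$, which is finite for small $\theta=\theta_0$. Finally, by (2),
$$\log\mathrm E\,e^{\theta_0g(x,Y)/B}=\int(e^{\theta_0g(x,C)/B}-1)\,\Lambda(dC)\le\frac{\theta_0}{B}\int g(x,C)e^{\theta_0|C|}\,\Lambda(dC)\le c.\qquad\square$$

## 3. Thinning by rank

Let $\Theta:\mathbb R\to[0,\infty)$ be nondecreasing and 1-Lipschitz. Let $\psi_0,\psi_1,\ldots$ be $a$-Lipschitz functions such that
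$$\Theta(\psi_0(0))\le\mu_0,\qquad0\le\psi_n-\psi_{n-1}\le\mu_n\quad(n\ge1),\qquad\Theta(\lim_n\psi_n)=\phi.\tag{4}$$
The *basic choice*, which is always available, is $\Theta(u)=u^+$, $\psi_n=\phi$, $\mu_0=\phi(0)$, and $\mu_n=0$ for $n\ge1$. For this choice $Y$ is an ordinary linear Hawkes process, and rank means generation.

We define retention indicators $\omega(x)\in\{0,1\}$ by induction on rank. Suppose that they are known for all ranks below $n$, and put
$$S_n(x)=\sum_{n(y)<n}\gamma(x,y)\omega(y)+\frac12\sum_{n(y)\ge n}\gamma(x,y),\qquad U_n(x)=\frac12\sum_{n(y)\ge n}g(x,y),$$
$$G_n(x)=\sum_{n(y)=n-1}g(x,y),\qquad\lambda_n(x)=\Theta\big(\psi_n(S_n(x))-U_n(x)\big).$$
The sums run over $y\in Y$, and $\lambda_{-1}=0$. An undecided candidate thus counts as half an event, and $U_n$ allows for the error this causes.

Given $Y$ and the earlier decisions, retain the candidates $x$ of rank $n$ independently, with probabilities
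$$\frac{\lambda_n(x)-\lambda_{n-1}(x)}{\mu_n+G_n(x)}.\tag{5}$$

More generally, we may use a probability $p_n(x,\emptyset)$ for an immigrant and $p_n(x,y)$ for an offspring of $y$. These may depend on the candidates before $t(x)$ and on their indicators of rank below $n$. They must satisfy
$$\mu_np_n(x,\emptyset)+\sum_{n(y)=n-1}g(x,y)p_n(x,y)=\lambda_n(x)-\lambda_{n-1}(x).\tag{6}$$

**Theorem 1.** *Assume (A1) and (4). The numbers (5) lie in $[0,1]$. With (5), or any other probabilities satisfying (6), the retained candidates form a nonlinear Hawkes process. This process is unique in law.*

*Proof.* Fix $x$ with $\zeta(x)<\infty$. Since $a|S_0|\le U_0$, we have $0\le\lambda_0\le\Theta(\psi_0(0))\le\mu_0$. For $n\ge1$,
$$U_{n-1}-U_n=G_n/2,\qquad|\psi_n(S_n)-\psi_n(S_{n-1})|\le a|S_n-S_{n-1}|\le G_n/2.$$
By (4), the argument of $\Theta$ therefore increases from step $n-1$ to step $n$ by an amount in $[0,\mu_n+G_n]$. The same is then true of $\lambda_n$, which proves the first claim.

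Make the decisions using independent uniform variables attached to the candidates. By induction on rank, $\omega(y)$ is determined by the history up to time $t(y)$, so all terms in (6) are predictable. Hence the retained candidates of rank $n$ have conditional intensity $\lambda_n-\lambda_{n-1}$, and the set $X$ of all retained candidates has conditional intensity $\lim_n\lambda_n$.

By dominated convergence, $U_n\to0$ and $S_n\to\sum_{y\in X}\gamma(x,y)$. Since $\psi_n$ converges uniformly, $\lim_n\lambda_n$ equals (1). This depends only on the past of $X$, and its mean is at most $m$.

Uniqueness is known [4], [20], but we shall need the argument. By Poisson embedding [4, Lemma 4], [20], any solution can be written as
$$X=\{x:(x,u)\in\Pi\text{ for some }u\le\lambda(x)\}.\tag{7}$$
Here $\Pi$ is a unit-rate Poisson process on $\mathbb R\times M\times(0,\infty)$, with respect to a filtration in which $\lambda$ is predictable. Starting from $\lambda^{(0)}=0$, apply (7) and (1) alternately to obtain functionals $\lambda^{(k)}$ of $\Pi$. By (A1), $\sup_x\mathrm E|\lambda^{(k)}(x)-\lambda(x)|$ contracts by a factor $\rho$ at each step. This determines the law of $X$. $\square$

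**Remark 1.** For nondecreasing $\phi$ and $\gamma\ge0$, monotone constructions and parent–offspring couplings are known [4], [15]. The increasing minorants $\lambda_n$ resemble the lower processes of [17], [21] and the Kalikow decompositions of [24]. What Theorem 1 adds is that, even with inhibition, the fate of a candidate is settled at a stage fixed in advance, namely its rank.

## 4. The retention probabilities

The probabilities (5) contain infinite sums. We first replace them by smooth ones, and then show that sampling the sums is enough. Throughout this section we assume (S$_s$) for some $s\ge1$, and fix an integer $q\ge1$ and a number $\theta\in(0,1]$.

### 4.1. A smooth choice

Fix $b\in(1,a)$. For $\delta>0$, put $\Theta(u)=\delta\log(1+e^{u/\delta})$ and
$$\psi=\Theta^{-1}\circ\phi=\phi+\delta\log\phi+\delta\log\frac{1-e^{-\phi/\delta}}{\phi}.$$
The last term is a function of $\phi$ whose derivatives of every positive order are bounded on $[0,\infty)$. Hence $\psi$ is $s$-smooth. Almost everywhere,
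$$|\psi'|=\frac{|\phi'|}{1-e^{-\phi/\delta}}\le|\phi'|+\delta|(\log\phi)'|,$$
so we can fix $\delta$ such that $\psi$ has Lipschitz constant less than $b$.

Choose a compactly supported spline $\xi\in C^{2q+2}$ for which the formula
$$\psi^\varepsilon(u)=\sum_{i\in\mathbb Z}\psi(i\varepsilon)\,\xi(u/\varepsilon-i)$$
reproduces polynomials of degree less than $s$. Such quasi-interpolants are standard [8, Chapter III]. For $s=1$ take a B-spline, so that the formula does not increase Lipschitz constants.

Let $P_u$ be the Taylor polynomial of $\psi$ at $u$, of degree $\lceil s\rceil-1$. Applying the formula to $\psi-P_u$ gives
$$|(\psi^\varepsilon-P_u)^{(j)}(u)|\le c\,\varepsilon^{s-j},\qquad0\le j\le2q+2.$$
Put $\varepsilon_n=\varepsilon_0e^{-\theta n}$, with $\varepsilon_0\le1$ sufficiently small. It follows that, for some $c_0>0$ and all $0\le j\le2q+1$,
$$|(\psi^{\varepsilon_n})'|\le b,\qquad|(\psi^{\varepsilon_n})^{(j+1)}|\le c_0\varepsilon_n^{-j},\qquad|(\psi^{\varepsilon_n}-\psi^{\varepsilon_{n-1}})^{(j)}|\le c_0\varepsilon_n^{s-j}.\tag{8}$$
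Define
$$\psi_n=\psi^{\varepsilon_n}-\frac{2c_0\varepsilon_n^s}{e^{\theta s}-1},\qquad\mu_0=2\Theta(\psi_0(0)),\qquad\mu_n=4c_0\varepsilon_n^s\quad(n\ge1).\tag{9}$$
Then $d_n:=\psi_n-\psi_{n-1}$ takes values in $[\mu_n/4,3\mu_n/4]$, and (4) holds.

Give each candidate $x$ an independent uniform variable $V$ on $[0,1]$. Conditionally on $V$, retain $x$ with probability
$$\begin{cases}\lambda_0/\mu_0&\text{if }n(x)=0,\\[3pt]\Theta'\big((\psi_{n-1}+Vd_n)(S_{n-1})-U_{n-1}\big)\,d_n(S_{n-1})/\mu_n&\text{if }x\text{ is an immigrant of rank }n\ge1,\\[3pt]\Theta'\big(\psi_n(S)-U\big)\,\big(1+\sigma\psi_n'(S)/a\big)/2&\text{if }x\text{ has rank }n\text{ and parent }y.\end{cases}\tag{10}$$
Here $(S,U)=(1-V)(S_{n-1},U_{n-1})+V(S_n,U_n)$ and $\sigma=(2\omega(y)-1)\operatorname{sgn}\gamma(x,y)$.

For $x$ of rank $n$, divide the candidates $y$ with $\gamma(x,y)\ne0$ into ten classes. The division is by the sign of $\gamma(x,y)$ and by five cases: rank below $n-1$, retained or not; rank $n-1$, retained or not; rank at least $n$. Let $w_i$ be the sum of $g(x,y)$ over class $i$. Then $S_{n-1},S_n,U_{n-1},U_n$ are linear in $w\in[0,\infty)^{10}$, and $\zeta=1+|w|$, where $|\cdot|$ denotes the $\ell^1$-norm.

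**Lemma 2.** *The averages of (10) over $V$ satisfy (6). For fixed $n$, $V$, and $\sigma$, each expression in (10) has the form $e^{-H(w)}$, where, on all of $[0,\infty)^{10}$,*
$$1/A\le H(w)\le A\zeta,\qquad|\partial^\alpha H(w)|\le A\varepsilon^{-|\alpha|}\quad(1\le|\alpha|\le2q+1).\tag{11}$$
*Here $\varepsilon=\varepsilon_n$, and the constant $A\ge1$ does not depend on $n$, $V$, $\sigma$, or the kernel.*

*Proof.* For $n=0$, (6) is immediate. For $n\ge1$, put $\lambda_*=\Theta(\psi_n(S_{n-1})-U_{n-1})$. The second line of (10), multiplied by $\mu_n$ and integrated over $V$, gives $\lambda_*-\lambda_{n-1}$. The third line, multiplied by $g(x,y)$ and summed over $y$ of rank $n-1$, is the derivative of $\Theta(\psi_n(S)-U)$ with respect to $V$. Its integral is $\lambda_n-\lambda_*$. This proves (6).

For every $w$, the three expressions are at most $1/2$, $3/4$, and $(1+b/a)/2$, respectively. This bounds $H$ from below. The factors $d_n/\mu_n$ and $(1+\sigma\psi_n'/a)/2$ are at least $1/4$ and $(1-b/a)/2$, and by (8) their $j$th derivatives are $O(\varepsilon_n^{-j})$.

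The functions $\log\Theta$ and $\log\Theta'$ have bounded derivatives of every positive order. Their arguments in (10) are $O(\zeta)$, with $j$th derivatives $O(\varepsilon_n^{1-j})$. The upper bound on $H$ follows, and the chain rule gives the bounds on its derivatives. $\square$

### 4.2. A Bernoulli factory

Let $w\in[0,\infty)^{10}$ be unknown. An *observation of size* $\tau$ consists of independent Poisson counts with means $\tau w_1,\dots,\tau w_{10}$, together with a dummy Poisson count with mean $\tau$. Its *total*, the sum of all eleven counts, is Poisson with mean $\tau\zeta$.

Procedures of the following kind are called Bernoulli factories [16], [22]. The link between their cost and Hölder smoothness is due to Holtz, Nazarov, and Peres [12]. We need a multivariate version on an unbounded domain. The proof uses the Poisson coin of [3] and a randomized telescoping sum as in [25].

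**Lemma 3.** *Let $H$ satisfy (11) with $\varepsilon\le1$. There is a procedure that uses almost surely finitely many independent observations and succeeds with probability $e^{-H(w)}$. The sizes of the observations are at least 1. They depend only on $A$, $q$, $\varepsilon$, the earlier totals, and independent randomness. The sum $R$ of all sizes and totals satisfies*
$$(\mathrm ER^q)^{1/q}\le c\,\varepsilon^{-2}\zeta^5,\tag{12}$$
*where $c$ depends only on $A$ and $q$.*

*Proof. Step 1: functions that are constant far out.* Let $f:[0,\infty)^{10}\to[\beta,1-\beta]$, with $\beta>0$, be constant on $\{|w|\ge\kappa\}$, where $\kappa\ge1$. Suppose that $|\partial^\alpha f|\le c\,\varepsilon^{-|\alpha|}$ for $|\alpha|\le2q+1$. We construct a coin with success probability $f(w)$ from one observation.

For $k\in\mathbb N_0^{10}$, $\tau\ge1$, and $j\in\mathbb N$, put
$$u_f(j)=\mathrm Ef\big(j\operatorname{Bin}(k,1/j)/\tau\big),$$
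where the binomial coordinates are independent. This is a finite sum. Let $b_j=(-1)^{j-1}\binom{2q+1}{j}$, so that $\sum_{j=1}^{2q+1}b_jP(j)=P(0)$ for polynomials $P$ of degree at most $2q$. Define
$$\hat f_\tau(k)=\sum_jb_ju_f(j),\qquad D_\tau(k)=\sum_jb_j\big(u_f(j)-u_f(2j)\big).$$
Suppose that $k$ comes from an observation of size $\tau$. Then $\operatorname{Bin}(k,1/j)$ is Poisson with mean $\tau w/j$. Writing $e(\tau)=\mathrm E\hat f_\tau$, we get
$$\mathrm ED_\tau=e(\tau)-e(\tau/2),\qquad\lim_{\tau\to\infty}e(\tau)=f(w).\tag{13}$$

We claim that, for every $k$,
$$|\hat f_\tau(k)-f(k/\tau)|\le c\Big(\frac{\kappa}{\varepsilon^2\tau}\Big)^{1/2},\qquad|D_\tau(k)|\le c\Big(\frac{\kappa}{\varepsilon^2\tau}\Big)^{q+1/2}.\tag{14}$$
Put $\Delta=(j\operatorname{Bin}(k,1/j)-k)/\tau$. For $j\le4q+2$ and $1\le l\le2q+1$, we have $\mathrm E|\Delta|^l\le c\,(|k|^{1/2}/\tau)^l$.

If $P$ is a polynomial of degree at most $2q$, the formula for binomial factorial moments shows that $u_P(j)$ is a polynomial in $j$ of degree at most $2q$. Hence $D_\tau$ vanishes when $f$ is replaced by $P$. For $|k|\le2\kappa\tau$, the two bounds in (14) now follow from Taylor expansion about $k/\tau$, of orders 0 and $2q$ respectively.

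For $|k|>2\kappa\tau$, we have $f(k/\tau+\Delta)=f(k/\tau)$ unless $|\Delta|\ge|k|/(2\tau)$. This event has probability at most $c|k|^{-l/2}\le c\tau^{-l/2}$, and (14) follows again.

Put $\tau_i=2^ic_1\kappa\varepsilon^{-2}\beta^{-2}$ for $i\ge0$. Put $\pi_i=\beta2^{-i(q+1/2)}$ for $i\ge1$, and $\pi=\sum_{i\ge1}\pi_i\le\beta$. For large $c_1$, (14) gives
$$\pi/2\le\hat f_{\tau_0}\le1-\pi/2,\qquad|D_{\tau_i}|\le\pi_i/2.$$
Choose $i\ge1$ with probability $\pi_i$, and $i=0$ otherwise. Take one observation of size $\tau_i$, and declare success with probability
$$\frac{\hat f_{\tau_0}-\pi/2}{1-\pi}\quad\text{if }i=0,\qquad\frac12+\frac{D_{\tau_i}}{\pi_i}\quad\text{if }i\ge1.$$
By (13), the overall success probability is $f(w)$. The size of the observation has $q$th moment at most $c\tau_0^q$.

*Step 2: the general case.* Put $\bar H=H/(4A\zeta)$, so that $1/(4A^2\zeta)\le\bar H\le1/4$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Let $K$ be the total of an observation of size 1, and define
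$$\beta_K=\frac1{4A^2(K+1)},\qquad\bar\beta(\zeta)=\mathrm E\beta_K=\frac{1-e^{-\zeta}}{4A^2\zeta},\qquad\bar\chi(\zeta)=\mathrm E\chi(\zeta-2K-2).$$
Chebyshev's inequality gives $\bar\chi\ge1/2$. All derivatives of $\bar\chi$ are bounded, since differentiating Poisson weights amounts to taking a finite difference in $K$. Put
$$f_K(w)=\beta_K+\chi(\zeta-2K-2)\,\frac{\bar H(w)-\bar\beta(\zeta)}{\bar\chi(\zeta)}.$$
Then $\beta_K\le f_K\le3/4$. So $f_K$ satisfies the hypotheses of Step 1 with $\beta=\beta_K$ and $\kappa=2K+2$, and its derivative bounds are uniform in $K$.

A *trial* consists of observing $K$ and then running Step 1 for $f_K$. It succeeds with probability $\mathrm Ef_K(w)=\bar H(w)$.

Let $J$ be the total of an observation of size $4A$. Run $J$ independent trials, and declare success if all of them fail. This has probability $e^{-4A\zeta\bar H}=e^{-H}$.

Within a trial, $\tau_0\le c\,\varepsilon^{-2}(K+1)^3$. The sum of its sizes and totals therefore has $L^q$-norm at most $c\,\varepsilon^{-2}\zeta^4$. Since $J$ is independent of the trials and has $L^q$-norm at most $c\zeta$, (12) follows. $\square$

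## 5. Perfect simulation

### 5.1. The main algorithm

A *probe* of size $\tau$ at $x$ gives each $y\in Y$ an independent Poisson number of *hits* with mean $\tau g(x,y)$. The next algorithm performs probes while storing only finitely many clusters.

**Algorithm 1.** (*Exploration of $Y$.*) To start, put $F=0$ and simulate a Poisson process of rate $m$ on $W$. Generate a proposal $C$ at each of its points and, unless it fails, store it with probability $1/|C\cap W|$.

A probe of size $\tau$ at a stored candidate $x$ is performed as follows.

1. Generate the hits on the candidates already stored.
2. Make a Poisson number, with mean $m\rho\tau$, of draws from $g(x,\cdot)/\rho$. Generate a proposal at each nonempty draw.
3. For each proposal $C$ that did not fail, put $u=\tau g(x,C)$ and store $C$ with probability
$$\mathbf 1(C\cap W=\emptyset)\,e^{-F(C)}\,(1-e^{-u})/u.$$
If it is stored, generate its hits conditionally on there being at least one.
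4. Replace $F$ by $F+\tau g(x,\cdot)$.

**Proposition 1.** *Assume (A1) and (A2). Suppose that each probe is chosen on the basis of the stored clusters, the earlier hits, and independent randomness. Then the successive stored clusters and hits have the same law as those revealed by inspecting $W$ and probing the full process $Y$. Each step takes almost surely finite time.*

*Proof.* By (2), the initial proposals have intensity $|C\cap W|\Lambda(dC)$. The stored ones therefore have intensity $\mathbf 1(C\cap W\ne\emptyset)\Lambda(dC)$, as required.

In the full process we claim that, given what has been revealed, the remaining clusters are Poisson with intensity $\mathbf 1(C\cap W=\emptyset)e^{-F(C)}\Lambda(dC)$. This holds initially. A probe hits each remaining cluster independently with probability $1-e^{-u}$, so the clusters that are hit and those that are not form independent Poisson processes. This proves the claim by induction.

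By (2), the proposals in step 2 have intensity $u\,\Lambda(dC)$. Step 3 thus gives the newly hit clusters the correct law. Proposals are almost surely finite by (A2). $\square$

We now use the choice (9) and the retention probabilities (10). The evaluation is recursive, as in the clan-of-ancestors method [18] and in [1], [2].

**Algorithm 2.** (*Perfect simulation of $X\cap W$.*) Start Algorithm 1, decide every stored candidate in $W$, and return those that are retained. A candidate $x$ is *decided* as follows.

1. If $\omega(x)$ has already been recorded, return it.
2. Decide the parent of $x$, if there is one, and draw $V$.
3. Run the procedure of Lemma 3 for the function $H$ of Lemma 2. To supply an observation of size $\tau$, make a probe of size $\tau$ at $x$, and decide every hit candidate of rank less than $n(x)$. Then count the hits in each of the ten classes, and add a dummy count.
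4. Record the outcome as $\omega(x)$.

**Theorem 2.** *Under (A1), (A2), and (S$_s$) for some $s\ge1$, Algorithm 2 terminates almost surely, and its output is distributed as $X\cap W$.*

*Proof.* On the full process $Y$, give every candidate its own independent randomness for steps 2 and 3. Carry out these steps for all candidates, in order of rank. By Lemma 3, given $Y$ and the decisions of lower rank, the decisions of rank $n$ are independent with the probabilities (10). By Lemma 2 and Theorem 1, the retained candidates form $X$.

By Proposition 1, Algorithm 2 has the same law as the recursive evaluation of this construction on $Y\cap W$. Since $\zeta<\infty$ on $Y$, each decision makes finitely many probes, and hence finitely many direct calls for other decisions. Every call is to a lower rank. Termination follows by induction on rank. $\square$

### 5.2. Rate functions that vanish

If $\phi$ has zeros, Section 4 does not apply. We then compute (5) with certified errors.

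**Theorem 3.** *Assume (A1) and (B), and let $Q$ be finite. Suppose that $|\gamma(x,y)|\le\bar\gamma(t(x)-t(y))$, where $\bar\gamma$ is nonincreasing and integrable on $(0,\infty)$ and its tail integrals can be evaluated. Then, for every 1-Lipschitz $\phi\ge0$, the process $X$ can be simulated perfectly on any bounded time interval, in almost surely finite time.*

*Proof.* Use the basic choice of Section 3, and let the interval end at time 0. Put $W_0=(-1,0]\times M$ and $W_j=(-2^j,-2^{j-1}]\times M$ for $j\ge1$. Let *batch* $j$ consist of the clusters that meet $W_j$ but no $W_i$ with $i<j$. The batches are independent. Each can be simulated by starting Algorithm 1 on $W_j$ and deleting the unwanted clusters.

By (2) and (3), the number $N_j$ of points in batch $j$ has mean and variance at most $c_22^j$, for a computable $c_2\ge4$. Hence $I_j=\mathbf 1(N_j>2c_22^j)$ satisfies $\mathrm P(I_j=1)\le2^{-j-2}$.

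We simulate the whole sequence $(I_j)$ in finite time. First select each $j$ independently with probability $2^{-j-1}$. The selected set is the support of a Poisson process on $\mathbb N_0$ with weights $-\log(1-2^{-j-1})\le2^{-j}$, so it can be obtained by thinning. For unselected $j$, put $I_j=0$.

For selected $j$, flip a coin with success probability $2^{j+1}\mathrm P(I_j=1)\le1/2$, using independent copies of the batch. This is possible because, for a known constant $c>1$, a $cp$-coin can be produced from almost surely finitely many $p$-coins whenever $cp\le1/2$ [13]. Afterwards, each batch is simulated when first needed, by rejection sampling conditionally on $I_j$.

Let $x$ be a candidate with $t(x)\le0$. Take $J$ so large that $t(x)>-2^{J-1}$ and $I_j=0$ for all $j>J$. A point of batch $j>J$ that precedes $x$ does so by at least $2^{j-2}$. The contribution of these batches to $\sum_y|\gamma(x,y)|$ is therefore at most
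$$\sum_{j>J}2c_22^j\,\bar\gamma(2^{j-2})\le16c_2\int_{2^{J-2}}^\infty\bar\gamma(t)\,dt,$$
a known bound that tends to 0 as $J\to\infty$.

To decide $x$, draw a uniform variable. Decide recursively the finitely many candidates of lower rank that precede $x$ in batches $0,\dots,J$. The numerator and denominator of (5) are Lipschitz functions of the sums, and the denominator is positive. We thus obtain an interval containing (5), which shrinks to a point as $J\to\infty$. Increase $J$ until this interval excludes the uniform variable.

By induction on rank, this terminates almost surely. Theorem 1 identifies the law of the output. $\square$

## 6. The cost of perfect simulation

### 6.1. A bound that is uniform over kernels

Let $N$ be the number of points, empty draws, and hits generated by Algorithm 2. Points in failed or rejected proposals are included.

**Theorem 4.** *Let $q\in\mathbb N$, and assume (A1), (B), and (S$_s$) with $s>2q$. Run Algorithm 2 with $\theta=\theta_0/(2q+3)$. Then*
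$$\mathrm EN^q\le c\,(1+|W|)^q,$$
*where $c$ depends only on $\phi$, $s$, $q$, $a$, $\rho$, and $B$.*

*Proof.* We use the full construction from the proof of Theorem 2. Let $R_x$ be the quantity $R$ of Lemma 3 for the candidate $x$. Let $\mathcal R$ be the sum of $R_x$ over the candidates that the algorithm decides. We first bound $\mathrm E\mathcal R^q$.

*Step 1: hits.* The sizes of the probes at $x$ depend only on its rank, its own totals, and its own randomness. Given $Y$, the probes at different candidates are therefore independent.

Given also the totals, the hits made by $x$, including the dummy ones, are allocated independently. Each falls on $y$ with probability $g(x,y)/\zeta(x)\le g(x,y)$. Hence, by (12), for distinct $y_1,\dots,y_i$ and $i\le l\le q$,
$$\mathrm E\Big[R_x^{\,l-i}\prod_{j=1}^i\mathbf 1(x\text{ hits }y_j)\Bigm|Y\Big]\le\big(c\,e^{2\theta n(x)}\zeta(x)^5\big)^l\prod_{j=1}^ig(x,y_j).\tag{15}$$

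*Step 2: forests of clusters.* Write $n(C)$ for the largest rank in a cluster $C$. Every decided candidate $x$ is the end of a chain of candidates that starts in $W$ and has strictly decreasing ranks. Each member of the chain is the parent of its predecessor, or is hit by it.

Erase loops from the corresponding sequence of clusters. This gives distinct clusters $C_0,\dots,C_k$ such that $C_0$ meets $W$, $x\in C_k$, and some point of $C_{i-1}$ hits a point of $C_i$. Moreover, $n(C_i)\ge k-i$.

Given decided candidates $x^1,\dots,x^q$, take such a path for each in turn. Keep only the part after its last visit to a cluster already used, or the whole path if there is no such visit. If the $j$th kept part has $k_j$ clusters, we obtain a forest of $L=\sum_jk_j$ distinct clusters. Relabel them $C_1,\dots,C_L$ in order of construction. There are at most $q$ roots, each root meets $W$, and
$$\sum_{i=1}^Ln(C_i)\ge\sum_{j=1}^q\frac{k_j(k_j-1)}2\ge\frac{L^2}{2q}-\frac L2.\tag{16}$$

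For each edge $e$ of the forest, choose a point $x_e$ of the parent cluster that hits a point $y_e$ of the child cluster. Call the points $x_e$ and $x^1,\dots,x^q$ *sources*, counted with multiplicity. Each path adds at most one source to each cluster. So a cluster has at most $q$ sources, and there are at most $L+q$ in all.

The *shape* of the forest records the numbers $k_j$, where each part is attached, and which cluster contains each $x^j$. For given $L$ there are at most $(L+1)^{3q}$ shapes.

*Step 3: summing over forests.* Expand $\mathcal R^q$ as a sum of products $R_{x^1}\cdots R_{x^q}$. By Step 2 and (15), $\mathrm E\mathcal R^q$ is at most the sum, over $L$ and shapes, of
$$c^L\,\mathrm E\sum_{C_1,\dots,C_L}^{\ne}I\,\prod_{i=1}^Le^{2q\theta n(C_i)}\sum_{\text{points}}\ \prod_{\text{sources }x}\zeta(x)^5\prod_eg(x_e,y_e).\tag{17}$$
Here $I$ indicates that the roots meet $W$ and that (16) holds. The inner sum runs over the choices of $x_e$, $y_e$, and $x^j$ in their prescribed clusters.

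Apply the multivariate Mecke formula [19, Chapter 4]. The sum over distinct clusters becomes an integral with respect to $\Lambda^{\otimes L}$, and $\zeta(x)$ is replaced by a quantity at most $\zeta(x)+B\sum_i|C_i|$. Put $l=5(L+q)$. By Hölder's inequality, the inequality $u^l\le(lB/\theta)^le^{\theta u/B}$, and (3),
$$\mathrm E\prod_{\text{sources }x}\Big(\zeta(x)+B\sum_i|C_i|\Big)^5\le(cL)^{cL}\exp\Big(\theta\sum_i|C_i|\Big).$$
Choose $\eta\in(0,1]$ with $2q+\eta<s$. The indicator of (16) is at most
$$\exp\Big(\eta\theta\Big(\sum_in(C_i)-\frac{L^2}{2q}+\frac L2\Big)\Big).$$
There are at most $|C|^q$ choices of sources in a cluster $C$. Each cluster thus contributes a weight of at most
$$\Phi(C)=|C|^q\exp\big(\theta|C|+(2q+\eta)\theta n(C)\big).$$

If the immigrant of $C$ has rank $n_0$, then $n(C)\le n_0+|C|$. Hence
$$\Phi(C)\le c\,e^{\theta_0|C|}e^{(2q+\eta)\theta n_0}.$$
In a proposal, $n_0$ is independent of $|C|$. By (9), $\mu_n=O(e^{-s\theta n})$, so $\sum_n\mu_ne^{(2q+\eta)\theta n}<\infty$. This is where $s>2q$ is used. From (2) and (3),
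$$\sup_x\int g(x,C)\Phi(C)\,\Lambda(dC)\le c,\qquad\int\mathbf 1(C\cap W\ne\emptyset)\Phi(C)\,\Lambda(dC)\le c|W|.$$
Integrate the clusters in (17) from the leaves towards the roots. This gives
$$\mathrm E\mathcal R^q\le(1+|W|)^q\sum_{L\ge1}(cL)^{cL}e^{-\eta\theta L^2/(2q)}\le c\,(1+|W|)^q.$$

*Step 4: proposals.* Put $\tau^{(0)}=|W|$, and let $\tau^{(1)},\tau^{(2)},\ldots$ be the sizes of the successive probes. Let $N^{(j)}$ count the points and empty draws generated at stage $j$ of Algorithm 1. Given the past, $N^{(j)}$ is compound Poisson. By (3), its exponential moment of order $\theta_0$ is at most $e^{c\tau^{(j)}}$.

Thus $\exp\sum_{j\le k}(\theta_0N^{(j)}-c\tau^{(j)})$ is a nonnegative supermartingale, and
$$\mathrm P\Big(\theta_0\sum_jN^{(j)}>c(|W|+\mathcal R)+u\Big)\le e^{-u},\qquad u>0.$$
There are at most $\mathcal R$ hits, so the theorem follows. $\square$

**Remark 2.** Theorem 4 counts simulated events. Arithmetic can be bounded too, if each function evaluation and each elementary draw has unit cost. Algorithm 1 takes at most $c(1+N+\mathcal R)^2$ operations. The finite sums in Lemma 3 take at most $cR_x^{11}$ operations at $x$: there are $O(R_x^{10})$ terms, each needing a value of $\bar\chi$.

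For $q=11$, the tuples with $x^1=\dots=x^q$ produce forests with one root. The proof therefore gives $\mathrm E\sum_xR_x^{11}\le c|W|$, where the sum is over decided candidates. If $s>22$, as for the softplus and logistic functions, the expected number of operations is thus $O((1+|W|)^2)$. This is the order needed to evaluate (1) by direct summation at every event, starting from an empty past.

### 6.2. Sharpness of the smoothness condition

Let $M=\{-1,1\}$, let $Q$ be the probability with $Q(\{1\})=p\in[1/4,3/4]$, and let $W=[0,1]\times M$. For $T\ge1$, put
$$\gamma(x,y)=\frac{z(y)}{2T}\,\mathbf 1\big(0<t(x)-t(y)<T\big).\tag{18}$$
These models all satisfy (A1) and (B) with $a=3/2$, $\rho=3/4$, and $B=4$.

Consider algorithms that may depend arbitrarily on $\phi$ and $T$, but learn about $p$ only by drawing marks from $Q$. Algorithm 2 is of this kind, and draws at most $N$ marks. The following argument adapts the polynomial approximation obstruction for Bernoulli factories [12], [22].

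**Theorem 5.** *Let $q\in\mathbb N$ and $1\le s<2q$. There is a 1-Lipschitz $\phi$ satisfying (S$_s$) with the following property. For any such algorithm that simulates $X\cap W$ perfectly in all the models (18), the number $N'$ of marks drawn satisfies $\sup_{T,p}\mathrm E(N')^q=\infty$.*

*Proof.* With $\chi$ as in Section 4.2, take $\phi(u)=1+\eta(u^+)^s\chi(u-1)$. Choose $\eta>0$ so small that $\phi\le2$ and $\phi$ is 1-Lipschitz. Let $\bar\lambda(p)$ be the unique solution of $\bar\lambda=\phi((p-\frac12)\bar\lambda)$. Then
$$\bar\lambda(p)=1\quad(p\le\tfrac12),\qquad\bar\lambda(p)\ge1+\eta(p-\tfrac12)^s\quad(p\ge\tfrac12).\tag{19}$$

In the embedding (7), let $X^\circ$ be the Poisson process given by the points of $\Pi$ below height $\bar\lambda$. The sum $\sum_{y\in X^\circ}\gamma(x,y)$ has mean $(p-\frac12)\bar\lambda$ and variance $\bar\lambda/(4T)$. The finite number $D=\sup_x\mathrm E|\lambda(x)-\bar\lambda|$ therefore satisfies $D\le D/2+T^{-1/2}$. Consequently,
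$$\mathrm P(X\cap W=\emptyset)\to f(p):=e^{-\bar\lambda(p)}\qquad\text{as }T\to\infty.$$

Suppose that $\mathrm E(N')^q$ is bounded. Let $f_{T,n}(p)$ be the probability that the algorithm draws at most $n$ marks and returns the empty set. By Markov's inequality, it differs from $\mathrm P(X\cap W=\emptyset)$ by at most $cn^{-q}$.

The polynomial $f_{T,n}$ is the mean of a $[0,1]$-valued function of $n$ independent marks. For complex $u$, the Cauchy–Schwarz inequality applied to the likelihood ratio gives
$$|f_{T,n}(p+u)|\le\Big(1+\frac{|u|^2}{p(1-p)}\Big)^{n/2}.$$
Cauchy's estimate on a circle of radius $n^{-1/2}$ yields $|f_{T,n}^{(k)}|\le c_kn^{k/2}$ on $[1/4,3/4]$.

For small $h>0$, take the $k$th finite difference at the nodes $\frac12+h,\frac12,\dots,\frac12-(k-1)h$, and let $T\to\infty$. By (19), this difference of $f$ has absolute value at least a positive multiple of $h^s$. Hence
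$$h^s\le c_k\big(n^{-q}+(h\sqrt n)^k\big).$$
Choose $\alpha\in(s/q,2)$, then $k$ with $k(1-\alpha/2)>s$, and put $n=\lceil h^{-\alpha}\rceil$. The right-hand side is $o(h^s)$ as $h\to0$, which is a contradiction. $\square$

## 7. Extensions and open problems

The proofs of Theorems 1–4 are unchanged if $\phi$ takes one of finitely many forms according to the mark of $x$, provided that common constants are used. This covers multivariate processes with $L_j$-Lipschitz rate functions $\phi_j$ and kernels $h_{jk}$, under the condition of [4] that $(L_j\|h_{jk}\|_1)$ has spectral radius less than 1. Choose weights $r_j>0$ with $\sum_kL_j\|h_{jk}\|_1r_k<r_j$. Then take $Q(\{j\})=r_j$, kernels $L_jh_{jk}/r_j$, and rate functions $\phi_j(r_ju/L_j)/r_j$.

Several cases are not settled here. Theorems 4 and 5 leave open the boundary $s=2q$. Theorem 5 concerns uniformity over kernels, and does not exclude a finite mean cost for $(\mu+u)^+$ with a fixed power-law kernel. For unbounded mark productivities, as in earthquake models with untruncated magnitudes, Theorem 2 applies but Theorem 4 does not.

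Finally, the constants in Lemma 3 are large, and the algorithms have not been implemented. Any other exact way of flipping the coins (10) may be substituted. For the softplus function one may take $\Theta=\phi$ and $\psi_n(u)=u$ in Theorem 1, so that only softplus and logistic coins of linear arguments remain. An efficient factory for these two coins would be the natural next step towards a practical method.
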